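# Maintaining Sums of Nonnegative Functions over Data Stream Windows in Near-Optimal Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Variance is the minimum of a sum of nonnegative functions drawn from a three-dimensional space. We determine, up to logarithmic factors, the memory needed to maintain such sums over a sliding window for every finite-dimensional space. Let $V$ be any $D$-dimensional space of bounded functions that contains the constants. Given a stream of nonnegative, polynomially bounded members of $V$, we maintain the sum $W$ of the last $N$ of them to within $\epsilon(W+1)$ at all points simultaneously. The algorithm is deterministic and keeps $\tilde O(\frac D\epsilon\log^2N)$ bits between arrivals; its time and scratch space are unrestricted. The best general bound previously available was $\tilde O(D^2/\epsilon^2)$ times logarithmic factors. For every such $V$, small $\epsilon$ and $N\ge 2/\epsilon$, we show that $\Omega(\frac D\epsilon\log\epsilon N)$ bits are necessary. A randomized variant runs in expected polynomial time in a real-arithmetic model with a free random tape and oracles for convex computations over $V$.

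## 1. INTRODUCTION

In the sliding window model, an algorithm with little memory reads a stream and answers questions about its $N$ most recent elements. Datar, Gionis, Indyk, and Motwani [11] showed that a sum of nonnegative numbers can be maintained with relative error $\epsilon$ in $\Theta(\frac1\epsilon\log^2N)$ bits. They extended their method to functions $f$ of multisets that have small additive sketches and four further properties:

**Property 1.** $f$ is nonnegative.

**Property 2.** $f$ is polynomially bounded.

**Property 3.** $f(X\cup Y)\ge f(X)+f(Y)$.

**Property 4.** $f(X\cup Y)\le C\,(f(X)+f(Y))$ for a constant $C$.

Babcock, Datar, Motwani, and O'Callaghan [1] observed that variance violates Property 4. They maintained it nevertheless, by an analysis specific to its formula, and suggested that similar statistics might also be tractable. We settle this for the whole class to which variance belongs.

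Consider a statistic of the form
$$f(X)=\inf_{q\in Q}\ \sum_{x\in X}\ell(x,q),\qquad \ell\ge0. \tag{1}$$
The *rank* of the loss $\ell$ is the dimension $D$ of the span of the functions $\ell(x,\cdot)$. Variance has $\ell(x,q)=(x-q)^2$ and rank three. Least-squares regression has finite rank, as does every loss that is a polynomial of bounded degree in $q$.

When nothing expires, $D$ running sums describe the objective exactly. Over a window these sums can only be approximated, and cancellation then destroys the estimate. Cancellation can be avoided by writing $\ell(x,q)=\sum_{i\le r}a_i(x)b_i(q)$ with nonnegative factors and keeping $r$ windowed counters. However, the least such $r$ can be superpolynomial in the rank [14]. The same is true of factorizations through positive semidefinite matrices [17].

Our main result is that ordinary rank suffices. **Up to logarithmic factors, every bounded nonnegative loss of rank $D$ needs no more memory over a sliding window than $D$ independent counters do.** No convexity or algebraic structure is assumed, and the entire objective is maintained, not only its minimum. The bound is nearly optimal for each individual function space.

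A histogram for this problem may need about $\frac D\epsilon\log N$ bucket boundaries, and the sum at each boundary has $D$ coordinates. We must therefore describe each of these $D$-dimensional sums by only polylogarithmically many bits on average. The technical core of the paper shows that this is possible because the sums form an increasing sequence. We cover such sequences by random nonnegative noise, and use a theorem of Bizeul and Klartag [4] to show that the noise is small at all points of $Q$ at once.

### 1.1 Related Work

The two problems left open in [1] have been resolved. Zhang and Guan [22] reduced the memory for variance to $O(\frac1\epsilon\log N)$ words. Braverman, Lang, Levin, and Monemizadeh [6] gave a polylogarithmic-space algorithm for $k$-median; see also [21]. The $k$-median loss does not in general have small rank, and we do not treat it.

The closest earlier work concerns linear algebra over windows. For $d\times d$ covariance matrices, Braverman et al. [5] use about $d^2/\epsilon^2$ words by sampling, or about $d^3/\epsilon$ words by a smooth histogram [7] in the semidefinite order. For an arbitrary function space, the best bound we know follows from $\ell_1$ subspace embeddings [5, 20], which preserve all nonnegative sums. They store about $D/\epsilon^2$ stream elements, hence about $D^2/\epsilon^2$ words. These bounds omit logarithms of the stream length and of a condition number. We reduce both exponents to one. Saunderson [19] studies offline sparsification of sums in general cone orders.

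Several of our tools are borrowed. We prune timestamps as in [5, 7] and combine buckets by the logarithmic method [3]. Our potential is, up to sign, the entropic barrier [8] of a cone, and it plays the role of the log-determinant in [10]. Adding noise to dyadic partial sums is familiar from differential privacy [12]. Transmitting the index of a shared random sample, a little information at a time, comes from [2, 15]. To our knowledge, the entropy bound of Theorem 1 and its consequences are new.

### 1.2 Model and Summary of Results

Let $V$ be a real vector space of bounded functions on a set $Q$. We assume that $V$ has dimension $D\ge2$ and contains the constants. Inequalities between functions are pointwise, and $\|\cdot\|$ is the supremum norm. Let $N\ge2$, $R\ge1$, $0<\epsilon\le\frac12$, and $L=\log_2(NRD/\epsilon)$. We write $\tilde O(x)$ for $x\,\mathrm{polylog}(x)$.

**PROBLEM 1 (Function Sum).** *Given a stream $g_1,g_2,\ldots\in V$ with $0\le g_t\le R$, maintain $\hat W\in V$ such that*
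$$|\hat W-W|\le\epsilon\,(W+1),$$
*where $W$ is the sum of the last $N$ elements.*

The additive term only fixes a unit of measurement. By scaling, the $1$ can be replaced by any $\zeta\in(0,1)$, which adds $\log_2(1/\zeta)$ to $L$.

*Memory* means the number of bits retained from one arrival to the next. The update rule may depend on $V$, and its scratch space is not counted. Our results are as follows.

- Problem 1 has a deterministic solution with $O(\frac D\epsilon L^2\log L\,\log^4D)$ bits of memory, with no bound on time (Theorem 2).
- In the oracle model of Section 3.2, expected time $\mathrm{poly}(D,L,1/\epsilon)$ per element is possible, at the price of a factor $O(\log DL)$ in expected memory (Theorem 3).
- For every $V$, if $\epsilon\le\frac1{64}$ and $N\ge 2/\epsilon$, then $\Omega(\frac D\epsilon\log\epsilon N)$ bits are necessary, even with randomization (Theorem 4).

For example, trigonometric polynomials of degree $p$ have $D=2p+1$. Thus a windowed sum of power spectra can be maintained at all frequencies in memory nearly linear in $p/\epsilon$. Polynomials of degree $p$ on a bounded subset of $\mathbb R^d$ have $D\le\binom{d+p}{p}$, and the stream elements need not be sums of squares. Covariance matrices are the special case of quadratic forms on the sphere.

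## 2. SUMMARIZING INCREASING SEQUENCES OF FUNCTIONS

Let $K=\{v\in V:v\ge0\}$. This is a closed convex cone with interior $K_+=\{v:\inf v>0\}$. For $u,v\in K_+$ define the metric $\operatorname{dist}(u,v)=\|\ln u-\ln v\|$. It satisfies
$$\operatorname{dist}(u+g,v+g)\le\operatorname{dist}(u,v)\qquad\text{for } g\in K. \tag{2}$$

**Potential:** Fix a Lebesgue measure on $V$. We attach to each $v\in K_+$ an exponential distribution with mean $v$, and a number $\Phi(v)$, which is the entropy of that distribution.

**LEMMA 1.** *For every $v\in K_+$ there is a linear functional $y_v$, positive on $K\setminus\{0\}$, such that the probability measure $\mu_v$ with density proportional to $e^{-y_v(z)}$ on $K$ has mean $v$. There is also a function $\Phi:K_+\to\mathbb R$ such that:*

*(a) $\Phi(cv)=\Phi(v)+D\ln c$ and $y_{cv}=y_v/c$ for $c>0$;*

*(b) $\Phi(v)-\Phi(u)\ge y_v(v-u)$;*

*(c) if $u\le v$, then $\Phi(v)-\Phi(u)\ge1-e^{-\operatorname{dist}(u,v)}\ge0$.*

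PROOF. Let $Y$ be the open convex cone of functionals positive on $K\setminus\{0\}$. It is nonempty: add up the evaluations at $D$ points whose values determine a member of $V$. For $y\in Y$ the integral $Z(y)=\int_Ke^{-y(z)}dz$ is finite. Define
$$\Phi(v)=\min_{y\in Y}\ \big[\,y(v)+\ln Z(y)\,\big].$$

We check that the minimum is attained. Since $v$ is interior to $K$, we have $y(v)\ge c_1\|y\|$, while $Z(y)\ge c_2\|y\|^{-D}$, with $c_1,c_2>0$ independent of $y$. So the objective tends to infinity with $\|y\|$. A boundary point $y_0$ of $Y$ vanishes on some nonzero $h\in K$. The cone $K$ contains infinitely many disjoint translates of a ball by multiples of $h$, so $Z(y_0)=\infty$. By Fatou's lemma, the objective also tends to infinity as $y\to y_0$.

Since $\ln Z$ is strictly convex, the minimizer $y_v$ is unique. The first-order condition says that $\mu_v$ has mean $v$. Part (a) follows from $Z(y/c)=c^DZ(y)$. Part (b) follows from $\Phi(u)\le y_v(u)+\ln Z(y_v)$.

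For (c), let $h=v-u\ne0$ and $X\sim\mu_v$. Translating the density gives $\Pr[X\ge sh]=e^{-sy_v(h)}$ for $s\ge0$. Hence, for every $q$,
$$v(q)=\mathbb E X(q)\ \ge\ h(q)\int_0^\infty e^{-sy_v(h)}ds=\frac{h(q)}{y_v(h)}.$$
Thus $y_v(h)\ge\sup(h/v)=1-e^{-\operatorname{dist}(u,v)}$, and (b) completes the proof. □

In particular, $\Phi$ is monotone, and it varies by at most $D\ln\rho$ over the functions between $1$ and $\rho$.

**Noise:** Next we show that a sample of $\mu_v$ is usually nowhere much larger than $v$. A *gauge* is a real-valued, nonnegative, convex, positively homogeneous function. We use the following result.

**FACT** (Bizeul and Klartag [4, Theorem 1.5], with the bound of [16]). *There is an absolute constant $C$ with the following property. Let $X$ be a mean-zero random vector with a log-concave density in dimension $D\ge2$, and let $\Gamma$ be a mean-zero Gaussian with the same covariance. For every gauge $\chi$,*
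$$\frac{\mathbb E\chi(\Gamma)}{C\log D}\ \le\ \mathbb E\chi(X)\ \le\ C\log D\cdot\mathbb E\chi(\Gamma).$$

It is stated in [4] for identity covariance, and a linear change of variables gives this form. The upper bound originates with Eldan and Lehec [13].

**LEMMA 2.** *There is $\lambda=O(\log^2D)$ such that, for all $v\in K_+$ and $h\in K$,*
$$\mu_v\{z:\ h\le z\le h+\lambda v\}\ \ge\ \tfrac12e^{-y_v(h)}.$$

PROOF. Let $X\sim\mu_v$, and take the gauge $\chi(z)=\max(0,\sup z/v)$. Both $X-v$ and $v-X$ are mean-zero and log-concave, and they have the same covariance. Comparing each with the same Gaussian gives
$$\mathbb E\chi(X-v)\le C^2\log^2D\cdot\mathbb E\chi(v-X)\le C^2\log^2D,$$
where the last step uses $X\ge0$. By Markov's inequality, $0\le X\le\lambda v$ with probability at least $\frac12$, for $\lambda=1+2C^2\log^2D$. Translating this set by $h$ keeps it inside $K$ and multiplies its measure by $e^{-y_v(h)}$. □

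**Chains:** Fix $m\ge1$, $\rho\ge2$, and $u,w\in V$ with $1\le u\le w\le\rho$. Let $P=\Phi(w)-\Phi(u)$. A *chain* is a sequence $v=(v_0,\ldots,v_m)$ in $V$ with
$$u=v_0\le v_1\le\cdots\le v_m=w.$$
The distance between two chains is $\max_j\operatorname{dist}(v_j,v_j')$. An average of chains is again a chain.

Call an index an *anchor* if it is a multiple of $D$, and let $\kappa=\lceil\log_2D\rceil$. For a non-anchor $j$, obtain $\pi(j)$ by subtracting from $j$ the largest power of two that divides $(j\bmod D)$. Iterating $\pi$ reaches an anchor in at most $\kappa$ steps. The intervals $(\pi(j),j]$ have at most $\kappa$ different lengths, and those of equal length are disjoint.

For chains $v$ and $r$ define
$$h_j(v)=v_j-v_{\pi(j)}\in K,\qquad \operatorname{cost}_r(v)=\sum_{j}y_{r_j}(h_j(v)),$$
where $j$ ranges over the non-anchors. The cost is nonnegative and linear in $v$. By Lemma 1(b) and the monotonicity of $\Phi$, every chain $r$ satisfies
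$$\operatorname{cost}_r(r)\le\sum_j\big(\Phi(r_j)-\Phi(r_{\pi(j)})\big)\le\kappa P. \tag{3}$$

So a chain is cheap when the noise is scaled to the chain itself. A decoder does not know the chain, but linearity lets us scale the noise to the average of the remaining candidates instead.

**LEMMA 3.** *Let $\mathcal C$ be a finite nonempty set of chains, any two of which differ by at most $\gamma$ in norm at every anchor. Let $r$ be their average, and let $0<\theta\le1$. There is $\mathcal C'\subseteq\mathcal C$ with*
$$\ln\frac{|\mathcal C|}{|\mathcal C'|}\le(m+1)\ln2+\frac{2\lambda\kappa^2P}{\theta}$$
*such that $|v_j-v'_j|\le\gamma+\theta r_j$ for all $v,v'\in\mathcal C'$ and all $j$.*

PROOF. The average of $\operatorname{cost}_r$ over $\mathcal C$ equals $\operatorname{cost}_r(r)$. By (3), at least half of the chains have cost at most $2\kappa P$.

Put $\sigma=\theta/(\kappa\lambda)$, and draw independent $X_j\sim\mu_{\sigma r_j}$ for the non-anchors $j$. Say that $v$ is *captured* if
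$$h_j(v)\le X_j\le h_j(v)+\lambda\sigma r_j\quad\text{for all such }j.$$
By Lemmas 1(a) and 2, this has probability at least $2^{-m}e^{-\operatorname{cost}_r(v)/\sigma}$. Hence some outcome captures at least a $2^{-m-1}e^{-2\kappa P/\sigma}$ fraction of $\mathcal C$. Let $\mathcal C'$ be the chains it captures.

Any two of them satisfy $|h_j(v)-h_j(v')|\le\theta r_j/\kappa$. Sum this along $j,\pi(j),\pi(\pi(j)),\ldots$ down to an anchor. There are at most $\kappa$ terms and $r$ is increasing, so the claim follows. □

**THEOREM 1.** *For $0<\eta\le\frac12$ there is a set of chains, called a codebook, such that every chain is within distance $\eta$ of one of them, and the logarithm of its size is*
$$O\Big(m\log\frac\rho\eta+P\log^4D\,\Big(\frac1\eta+\log\rho\Big)\Big).$$

PROOF. It suffices to bound the size of a finite set $\mathcal C$ of chains with pairwise distances greater than $\eta$. A largest such set is then a codebook.

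Put $\gamma=\eta/2$. By the usual volume argument, the ball of radius $\rho$ in $V$ splits into at most $(1+4\rho/\gamma)^D$ parts of diameter at most $\gamma$. There are at most $m/D$ nonzero anchors. So some $\mathcal C_0\subseteq\mathcal C$ with $\ln(|\mathcal C|/|\mathcal C_0|)\le m\ln(1+4\rho/\gamma)$ satisfies the hypothesis of Lemma 3.

Let $T=\lceil\log_2\rho\rceil$. Apply Lemma 3 with $\theta=\frac12$ repeatedly, to get $\mathcal C_0\supseteq\mathcal C_1\supseteq\cdots\supseteq\mathcal C_T$. Let $r^{(i)}$ be the average of $\mathcal C_i$. For $v\in\mathcal C_T$, averaging the conclusion of the lemma over $v'\in\mathcal C_{i+1}$ gives
$$r_j^{(i+1)}\le v_j+\gamma+\tfrac12r_j^{(i)}. \tag{4}$$
Since $r_j^{(0)}\le\rho$ and $v_j\ge1$, it follows that $r_j^{(T)}\le2(v_j+\gamma)+1\le4v_j$.

Apply the lemma once more, with $\theta=\eta/8$. Any two surviving chains satisfy $|v_j-v_j'|\le\eta\min(v_j,v_j')$ for all $j$, so they are within distance $\eta$. Hence exactly one chain survives. Adding up the losses,
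$$\ln|\mathcal C|\le m\ln\Big(1+\frac{8\rho}\eta\Big)+(T+1)(m+1)\ln2+\lambda\kappa^2P\Big(4T+\frac{16}\eta\Big).\qquad\square$$

Writing down a chain explicitly takes $mD$ numbers. In Theorem 1, $m$ is no longer multiplied by $D$.

## 3. MAINTAINING FUNCTION SUMS OVER SLIDING WINDOWS

### 3.1 A Deterministic Algorithm

**Preliminary Reductions:** We start a fresh copy of the algorithm every $N$ arrivals and discard each copy after $2N$ arrivals. At most two copies are alive, and one of them has seen the whole window. It therefore suffices to estimate every suffix sum of a stream of length $n\le2N$.

Fix an Auerbach basis of $V$. This is a basis of unit vectors in which every coefficient of every $z$ is at most $\|z\|$ in absolute value. Let $\tau=\epsilon/(8DN)$. We add the constant $D\tau$ to each arriving $g$, and round the coefficients of the result to the nearest multiple of $\tau$. The outcome $g'$ satisfies
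$$g+\tau\le g'\le g+2D\tau,$$
so window sums change by at most $\epsilon/4$. From now on $g_t$ denotes the rounded element. Each prefix sum $G_t=g_1+\cdots+g_t$ can be stored exactly in $O(DL)$ bits.

At time $n$, for each *position* $t\in\{0,\ldots,n\}$, define
$$S_n(t)=1+G_n-G_t.$$
These functions decrease with $t$ and lie between $1$ and $\rho=1+4NR$. Set
$$\delta=\frac\epsilon{16},\qquad H=(2+\log_2N)\big(1+\log_2(1+\ln\rho)\big),\qquad\eta=\frac\delta H.$$
For each $(u,w,m)$, fix a codebook with this $\eta$ as in Theorem 1; for $m=0$ it is trivial. The codebooks do not depend on the stream.

**Data Structure:** We store $n$ and $G_n$, and partition the positions into intervals called *buckets*. Their sizes are distinct powers of two, and older buckets are larger. The *span* of a bucket $B=[a,b]$ at time $n$ is
$$P_n(B)=\Phi(S_n(a))-\Phi(S_n(b)).$$
The bucket stores:

- a list of *checkpoints* $b=t_0>t_1>\cdots>t_m=a$;
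- the time $s$ at which it was last built, and the exact sums $G_a,G_b,G_s$;
- the index of a chain $(v_0,\ldots,v_m)$ in the codebook for $(S_s(b),S_s(a),m)$.

The current estimate at checkpoint $t_j$ is $\hat S_n(t_j)=v_j+G_n-G_s$. These estimates form a chain from $S_n(b)$ to $S_n(a)$. Both $P_s(B)$ and $P_n(B)$ are determined by the stored sums.

**Building:** To build a bucket at time $n$, we first prune it. While some $0<j<m$ has
$$\operatorname{dist}\big(\hat S_n(t_{j-1}),\hat S_n(t_{j+1})\big)\le\delta,$$
we delete $t_j$ and renumber. We then replace the chain of remaining estimates by a codebook member within distance $\eta$, and set $s=n$.

**Combination:** To combine adjacent buckets, we concatenate their checkpoints and estimates and build the result. The concatenation is a chain, because estimates are exact at the ends of a bucket.

**Estimation:** To estimate the sum of the elements after position $t$, we find the smallest checkpoint $t'\ge t$ and return $\hat S_n(t')-1$.

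**Algorithm 1 (Insert).** Initially there is one bucket, $[0,0]$. When $g_n$ arrives:

1. Update $G_n$ and create the bucket $[n,n]$.
2. While the two most recent buckets have equal size, combine them.
3. Build every bucket $B$ for which $D+P_n(B)\le\frac12\big(D+P_s(B)\big)$.

Step 3 reclaims memory from buckets that newer data have made less significant.

**INVARIANT 1.** *Every checkpoint $t$ has $\operatorname{dist}(\hat S_n(t),S_n(t))\le\delta$.*

**INVARIANT 2.** *Consecutive checkpoints $t<t'$ satisfy $t'=t+1$ or $\operatorname{dist}(S_n(t),S_n(t'))\le3\delta$.*

**LEMMA 4.** *The algorithm maintains both invariants.*

PROOF. A position belongs to at most $2+\log_2N$ buckets during its life. Each is built once when it is created. Every later build at least halves the quantity $D+P_s(B)$, which always lies in $[D,\,D(1+\ln\rho)]$. So a position takes part in at most $H$ builds. Its estimate is initially exact, each build adds at most $\eta$ to its error, and by (2) arrivals add nothing. This proves Invariant 1.

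Two non-adjacent positions become consecutive checkpoints only through a deletion. At that moment their estimates are within distance $\delta$, so by Invariant 1 their true values are within $3\delta$. By (2) they remain so. □

**LEMMA 5.** *After every insertion, $\sum_BP_s(B)=O(DL)$ and there are $O(DL/\epsilon)$ checkpoints.*

PROOF. The buckets are disjoint and $\Phi(S_n(t))$ is monotone in $t$, so $\sum_BP_n(B)\le D\ln\rho$. Step 3 ensures that $P_s(B)\le D+2P_n(B)$, and there are $O(\log N)$ buckets. This gives the first claim.

Consider a bucket just after pruning. Estimates two places apart are at distance more than $\delta$. By Lemma 1(c), their potentials differ by at least $1-e^{-\delta}\ge\delta/2$. Hence $\lfloor m/2\rfloor\,\delta/2\le P_s(B)$, and $m\le1+4P_s(B)/\delta$. Summing over the buckets gives the second claim. □

**THEOREM 2.** *For every $V$, Problem 1 can be solved deterministically with*
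$$O\Big(\frac D\epsilon\,L^2\log L\,\log^4D\Big)$$
*bits of memory between arrivals. The same state answers queries for every window length up to $N$.*

PROOF. By the invariants and the monotonicity of $S_n$, the estimation procedure has $\operatorname{dist}(\hat S_n(t'),S_n(t))\le4\delta=\epsilon/4$. Its error is therefore at most $\frac\epsilon3S_n(t)$. Including the rounding, the total error is at most
$$\tfrac\epsilon3\big(1+W+\tfrac\epsilon4\big)+\tfrac\epsilon4\le\epsilon(W+1).$$

The exact sums take $O(DL)$ bits in each of $O(L)$ buckets. By Lemma 5, the checkpoints take $O(DL^2/\epsilon)$ bits. We have $\log(\rho/\eta)=O(L)$ and $1/\eta=O(L\log L/\epsilon)$. By Theorem 1 and Lemma 5, the codebook indices take
$$O\Big(\frac{DL}\epsilon\cdot L+DL\cdot\log^4D\cdot\frac{L\log L}\epsilon\Big)$$
bits in total. □

**COROLLARY 1.** *Let $f$ be given by (1), where $\ell$ has rank $D\ge2$ and takes values in $[0,R]$. Suppose every nonzero value of $f$ is at least $1$. Then $f$ can be maintained over a sliding window with relative error $\epsilon$, within the memory bound of Theorem 2.*

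PROOF. Let $V$ be spanned by the constants and the functions $\ell(x,\cdot)$, and apply Theorem 2 with error $\epsilon/4$. Then $|\inf\hat W-f|\le\frac\epsilon4(f+1)$. Return $0$ if $\inf\hat W<\frac12$, and $\inf\hat W$ otherwise. □

The same state also handles aging, by the reduction of Cohen and Strauss [9]. Take weights $1\ge\omega_1\ge\cdots\ge\omega_N\ge\omega_{N+1}=0$, which may be chosen at query time. The weighted sum of the recent elements is $\sum_i(\omega_i-\omega_{i+1})W_i$, where $W_i$ is the sum of the last $i$ elements. It therefore inherits the guarantee of Problem 1.

### 3.2 Dispensing with the Codebooks

The codebooks are exponentially large. We now replace them by an explicit randomized encoder and decoder, in the following model. Real arithmetic has unit cost, and members of $V$ are given in the Auerbach basis. There is a read-only random tape that is not charged to memory. Three oracles are available, each of which repeats its answer on a repeated call.

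- **(O1)** Given $z\in V$, confirm that $z\in K$, or return the evaluation functional of a point where $z$ is negative.
- **(O2)** Given $v\in K_+$, return $\Phi(v)$ and $y_v$.
- **(O3)** Given $v\in K_+$, a coordinate box $E$ and a set $A=\{z:h\le z\le h'\}$, estimate $\mu_v(A\mid E)$ within a factor of $2$. Also, from a given part of the tape, produce a sample of $\mu_v$ conditioned on $E$.

We set $\mu_v(A\mid E)=0$ if $\mu_v(E)=0$. The last two oracles idealize convex programming and log-concave integration and sampling in dimension $D$, for which see [18]. We do not analyze finite precision.

Each build uses a fresh part of the tape, which the decoder can read again later.

**LEMMA 6.** *Suppose encoder and decoder know $\mu=\mu_v$. Suppose the encoder knows a set $A$ as in (O3) that lies in the ball of radius $2\rho$ and has $\mu(A)\ge2^{-p}$. Let $\beta\ge 2^{-O(L)}$. With $O((p+1)\log DL)$ expected bits, and in expected time $\mathrm{poly}(p,D,L)$, the encoder can specify a point within $\beta$ of $A$.*

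PROOF. Start with the coefficient box $[-2\rho,2\rho]^D$, and halve coordinates cyclically until the boxes have diameter at most $\beta$. This gives a binary tree of depth $O(DL)$. Write $M(E)=\mu(A\mid E)$. At the root, $M\ge2^{-p}$.

The parties move down the tree in stages. At a box $E$ they draw independent samples of $\mu$ conditioned on $E$. The *candidates* of a sample are the boxes on its path from $E$ to a leaf, together with their children. A candidate is *acceptable* if it is a leaf with $M>0$, or if its estimate of $M$ is at least $8$ times that of $E$. The encoder names the first sample that has an acceptable candidate, in unary. It then names the candidate in $O(\log DL)$ bits, and both parties move there.

Along the path of a sample, $M$ is a martingale. Stop it at the first box that is a leaf or has a child with $M\ge32M(E)$. The stopped value is less than $32M(E)$ and has mean $M(E)$, so it is positive with probability at least $1/32$. In that event the sample has an acceptable candidate. Thus a stage uses $O(1)$ samples in expectation.

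A stage that does not end at a leaf at least doubles $M$, so there are at most $p+1$ stages. The final leaf meets $A$, and the decoder takes its center. □

**THEOREM 3.** *In this oracle model, Problem 1 can be solved, with no probability of error, in expected time $\mathrm{poly}(D,L,1/\epsilon)$ per element or query. The expected memory between arrivals is $O(\log DL)$ times the bound of Theorem 2.*

PROOF. Apart from encoding and decoding, Algorithm 1 needs only (O1) and (O2). It suffices to encode a chain $v$ with $m\ge2$ to within distance $3\eta$, since $\eta$ may be divided by three. Put $\gamma=\eta/2$, $\alpha=\eta/\rho$ and $\beta=\alpha\tau/(2mD)$. Then
$$\log(1/\beta)=O(L),\qquad 2mD\beta\le1,\qquad 10\kappa\beta\le\gamma.$$

First replace $v_j$ by $(1-\alpha)v_j+\alpha\big(u+\frac jm(w-u)\big)$. This moves the chain by distance at most $\eta$. Every rounded element is at least $\tau$, so $w-u\ge\tau$, and every increment of $v$ is now at least $2\beta$. Hence the set $U$ of sequences $v'$ with the same endpoints and $\max_j\|v_j'-v_j\|\le\beta$ consists of chains.

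The parties maintain a convex set $\mathcal C\supseteq U$ of chains, defined by inequalities that both know. The encoder begins by sending the value at each nonzero anchor to within $\beta$, using $O(mL)$ bits in all. Initially $\mathcal C$ consists of the chains within $2\beta$ of these values. As in Theorem 1, there follow $T$ rounds with $\theta=\frac12$ and one with $\theta=\eta/8$. Each round has two steps.

*Choosing a reference chain.* Both parties run the central-cut ellipsoid method on the coefficients of $v_1,\ldots,v_{m-1}$, starting from a ball that contains all chains. Let $r$ be the current center.

- If $r\notin\mathcal C$, then (O1) supplies a cut that keeps $\mathcal C$.
- If $r\in\mathcal C$ and $\operatorname{cost}_r(v)\le\kappa P+1$, the encoder stops and sends the number of the step.
- Otherwise the cut keeps $\{v':\operatorname{cost}_r(v')\ge\operatorname{cost}_r(r)\}$.

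The decoder can reproduce these cuts without knowing $v$.

Every cut keeps $U$. Indeed, Lemma 1(a,b) applied to $cr_j$ and $r_j$, with $c\uparrow1$, gives $y_{r_j}(r_j)\le D$. Since $r_j\ge1$, this implies $|y_{r_j}(z)|\le D\|z\|$. So on $U$ the cost is at least $\operatorname{cost}_r(v)-2mD\beta$, and in the third case this exceeds $\operatorname{cost}_r(r)$ by (3). The set $U$ contains a coefficient cube of side $2\beta/D$, while the volumes of the ellipsoids shrink geometrically. The encoder therefore stops within $O((mD)^2L)$ steps.

*Refining $\mathcal C$.* Let $\sigma=\theta/(\kappa\lambda)$. For each non-anchor $j$, apply Lemma 6 to $\mu_{\sigma r_j}$ and the set $\{z:h_j(v)\le z\le h_j(v)+\lambda\sigma r_j\}$, obtaining a point $x_j$. Add to $\mathcal C$ the constraints
$$x_j-\lambda\sigma r_j-3\beta\ \le\ h_j(v')\ \le\ x_j+3\beta.$$
They hold throughout $U$. Any two members of the new $\mathcal C$ differ at index $j$ by at most $\theta r_j+6\kappa\beta+4\beta\le\theta r_j+\gamma$. By Lemma 2, the whole round takes
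$$O\Big(\big(m+\lambda\kappa^2(P+1)/\theta\big)\log DL\Big)$$
expected bits.

Both $v$ and the next reference chain lie in $\mathcal C$, so (4) holds. After the last round, every $v'\in\mathcal C$ therefore has $|v_j'-v_j|\le\eta v_j$, and is within distance $2\eta$ of $v$. The decoder outputs the first member of $\mathcal C$ found by the ellipsoid method. This is a chain within $3\eta$ of the original.

The expected code length is $O\big(\big(mL+(P+1)(L+1/\eta)\log^4D\big)\log DL\big)$. Lemma 5 now gives the memory bound. It also shows that $m$ and $P$, and hence the running time, are polynomial in $D$, $L$ and $1/\epsilon$. □

## 4. A LOWER BOUND FOR EVERY FUNCTION SPACE

We now show that no function space is substantially easier than any other of the same dimension.

**THEOREM 4.** *Let $V$ be any space as in Section 1.2, and let $R=1$, $\epsilon\le\frac1{64}$ and $N\ge2/\epsilon$. Suppose a randomized algorithm meets the guarantee of Problem 1 at each fixed time with probability at least $9/10$. Then it uses $\Omega(\frac D\epsilon\log\epsilon N)$ bits of memory in the worst case, even if its random tape is free.*

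PROOF. The set $\{g\in V:0\le g\le1\}$ is a ball of radius $\frac12$. By comparing volumes, it contains a set $\mathcal A$ of $4^D$ functions with pairwise distances greater than $\frac18$ in norm.

Define $N_0=0$, $n_j=\lceil64\epsilon(N_{j-1}+1)\rceil$ and $N_j=N_{j-1}+n_j$. The quantity $N_j+1+\frac1{64\epsilon}$ grows by a factor of at most $1+64\epsilon$ in each step. So the largest $J$ with $N_J\le N$ is $\Omega(\frac1\epsilon\log\epsilon N)$.

Choose $a_1,\ldots,a_J\in\mathcal A$ independently and uniformly. Feed the algorithm $n_J$ copies of $a_J$, then $n_{J-1}$ copies of $a_{J-1}$, and so on down to $a_1$. Consider the resulting state. Appending $N-N_j$ zeros makes the window sum equal to $\sum_{i\le j}n_ia_i$.

With probability at least $\frac45$, the answers for $j$ and $j-1$ are both valid. Since $N_j+1\le2(N_{j-1}+1)$, their difference then equals $n_ja_j$ up to an error of at most
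$$3\epsilon(N_{j-1}+1)<n_j/16.$$
This identifies $a_j$. By Fano's inequality, the state carries at least $2D-1-\frac{2D}5\ge D$ bits of information about each $a_j$, given the tape. The $a_j$ are independent, so the state has at least $JD$ bits. □

When $R$ and $D$ are polynomial in $N$ and $\epsilon\ge N^{-1/2}$, Theorems 2 and 4 differ by a factor $O(\log N\log\log N\log^4D)$. For deterministic algorithms the factor $\log N$ cannot be removed from Theorem 2 in general. The space $V=\mathbb R^D$ consists of $D$ counters, and the $D$-fold product of the hard family of [11] requires $\Omega(\frac D\epsilon\log^2N)$ bits.

## 5. CONCLUSIONS AND OPEN PROBLEMS

Up to logarithmic factors, the memory needed for windowed sums of bounded nonnegative functions depends only on the dimension of the function space, and it equals $D/\epsilon$. Variance is tractable because its loss has small rank, and the failure of Property 4 costs almost no memory.

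Three questions remain. Can the factor $\log L\,\log^4D$ be removed from Theorem 2? Can Theorem 3 be achieved in finite precision, using only the separation oracle and a short random seed? For which spaces can the scratch space of an update be made as small as the memory kept between updates?
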